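# DIMENSION-FREE BOUNDS FOR THE MINIMAL RESIDUAL NORM FROM ONE ORDERING OF THE EIGENVALUES OF A NORMAL MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a non-singular normal matrix, Ipsen enclosed the minimal residual norm in iteration $i$ between two multiples of a product of $i$ relative eigenvalue separations. Her bounds differ by the factor $(i+1)\sqrt{d-i}$, where $d$ is the number of distinct eigenvalues present in the right-hand side, and the eigenvalues are selected anew in each iteration. When the product is replaced by a root sum of squares of such products, the factor for a prescribed iteration drops to $\sqrt{i+1}$.

The main result is that a single ordering of the eigenvalues attains this factor in weighted mean square over all iterations. The ordering depends on the linear system and on the weights. The bound is best possible for every choice of weights, already for Hermitian positive-definite matrices. There is also an ordering whose factor is at most $1.6\,(i+1)\ln(i+1)$ in every iteration; this last rate is not claimed to be optimal. For diagonalizable matrices with eigenvector condition number $\kappa$, the factor $\sqrt{i+1}$ becomes $\sqrt{1+i\kappa^2}$, which is best possible for each single iteration.

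**Key words.** GMRES, MINRES, normal matrix, relative eigenvalue separation, Richardson iteration, volume sampling

**AMS subject classification.** 15A18, 41A10, 65F10, 65F20.

## 1. Introduction.

Let $Ax=b$ be a non-singular linear system. In exact arithmetic GMRES [15], and MINRES [13] for Hermitian matrices, reach in iteration $i$ the residual norm

$$\rho_i\equiv\min_{z\in\mathcal K_i}\|b-Az\|,\qquad \mathcal K_i\equiv\operatorname{span}\{b,Ab,\ldots,A^{i-1}b\}.$$

We ask how accurately relative eigenvalue separations describe $\rho_i$.

Suppose $A$ is normal. Let $\lambda_1,\ldots,\lambda_d$ be the distinct eigenvalues whose eigenspaces are not orthogonal to $b$, and let $\beta_j>0$ be the norm of the projection of $b$ onto the $j$th eigenspace. For an index set $T$ and $j\notin T$ put

$$g_j(T)\equiv\beta_j\prod_{l\in T}\frac{|\lambda_l-\lambda_j|}{|\lambda_l|}.$$

Ipsen [7, Theorem 6.1], see also [8], proved for $1\le i\le d-1$ that

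$$\frac{\gamma(S)}{\sqrt{i+1}}\le\rho_i\le\sqrt{(i+1)(d-i)}\;\gamma(S),\qquad \gamma(S)\equiv\min_{j\in S}g_j(S\setminus\{j\}),\tag{1.1}$$

where $S$ is a set of $i+1$ indices that maximises

$$v(S)\equiv\prod_{j\in S}\beta_j\prod_{l,j\in S,\ l<j}|\lambda_l-\lambda_j|.$$

(The statement in [7] prints a maximum in the definition of $\gamma$, but its proof yields the minimum.) The two sides of (1.1) move apart as $d$ grows, and the sets $S$ for different iterations need not be nested.

Liesen and Tichý [9] evaluated $\rho_i$ for $i=d-1$ and bounded the worst case over all right-hand sides. Duintjer Tebbens, Meurant, Sadok and Strakoš [5] expressed $\rho_i^2$ for normal matrices as a quotient of sums over all sets of $i+1$ and of $i$ eigenvalues, and this was extended to non-normal matrices in [11]. Upper bounds for diagonalizable matrices that take $b$ into account appear in [18]. Reichel [14] used one sequence of roots for all iterations, namely Leja points, and obtained asymptotically optimal convergence factors. We know of no earlier two-sided bound of the type (1.1) that is independent of $d$ and uses nested sets of eigenvalues.

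Our bounds are in terms of

$$\pi(T)\equiv\Big(\sum_{j\notin T}g_j(T)^2\Big)^{1/2}.\tag{1.2}$$

Given an ordering of the eigenvalues, let $T_i$ contain the first $i$ indices and write $\pi_i\equiv\pi(T_i)$. We show that for every non-singular normal $A$, every $b$, and all weights $c_1,\ldots,c_{d-1}\ge0$ there is an ordering with

$$\rho_i\le\pi_i\quad(1\le i\le d-1),\qquad\quad \sum_{i=1}^{d-1}c_i\,\frac{\pi_i^2}{\rho_i^2}\le\sum_{i=1}^{d-1}c_i\,(i+1),\tag{1.3}$$

and that the last sum cannot be reduced for any choice of weights. With one non-zero weight, (1.3) becomes $\pi_i/\sqrt{i+1}\le\rho_i\le\pi_i$.

Two tools come from elsewhere. The first is volume sampling for least squares problems. Dereziński and Warmuth [4] showed that it is unbiased and loses a factor $i+1$ in mean square, and this factor is optimal for unstructured problems [6]. The case of one iteration in (1.3) is an application of their result. The second tool is the monotone coupling of determinantal measures, due to Lyons [10, Theorem 6.2] together with Strassen [17]. The idea of turning this coupling into an ordering of rows is taken from Shah and Urschel [16], who use it to bound growth in Gaussian elimination. What we add is the resulting description of the whole residual curve, its optimality for positive-definite systems in all iterations at once, and the exact effect of non-normality on the constant for a single iteration.

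**1.1. Overview.** In §2 we find the best constants in (1.1). The upper one is $\sqrt{d-i}$, however $S$ is selected, so $\gamma(S)$ has to be replaced if the bounds are to be independent of $d$.

In §3 a greedy selection gives the factor $\sqrt{i+1}$ for a normal matrix and a prescribed iteration.

In §4 we prove (1.3), derive bounds that hold in every iteration, and extend (1.3) to bounded invertible normal operators.

In §5 the constants in §3 and in (1.3) are shown to be optimal. Examples show that the mean in (1.3) cannot be replaced by a maximum, and that the Leja ordering can lose an exponential factor.

In §6 we treat diagonalizable matrices, and show that the constant $\sqrt2$ in the first iteration characterises normality.

Three auxiliary lemmas are proved in §7.

**1.2. Notation.** Throughout, $A$ is non-singular, $\|\cdot\|$ is the two-norm and $\|\cdot\|_F$ the Frobenius norm. We write $e_j$ for the coordinate vectors, $e$ for their sum, and $\mathbb E$ for expectation. The rows of a matrix $Q$ with indices in $T$ form $Q_T$. The *grade* of $b$ is the degree of its minimal polynomial with respect to $A$. With $\mathcal P_i$ the set of polynomials of degree at most $i$ that satisfy $p(0)=1$,

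$$\rho_i=\min_{p\in\mathcal P_i}\|p(A)b\|.$$

The residual that attains the minimum is $r_i$.

If $A$ is diagonalizable and $b$ has grade $d$, then $b=\sum_{j=1}^d\beta_jx_j$, where $\beta_j>0$ and the $x_j$ are unit eigenvectors for distinct eigenvalues $\lambda_j$. Put

$$X\equiv(x_1\ \ldots\ x_d),\qquad\Lambda\equiv\operatorname{diag}(\lambda_1,\ldots,\lambda_d),\qquad\beta\equiv(\beta_1\ \ldots\ \beta_d)^T.$$

Then $p(A)b=Xp(\Lambda)\beta$, and $\rho_i>0$ for $i\le d-1$. For $T\subset\{1,\ldots,d\}$ define

$$p_T(z)\equiv\prod_{l\in T}\Big(1-\frac z{\lambda_l}\Big),\qquad\pi(T)\equiv\|p_T(A)b\|.$$

Clearly $\rho_i\le\pi(T)$ when $|T|=i$. If $A$ is normal then $X$ has orthonormal columns. In that case $\pi(T)$ agrees with (1.2), and in proofs we may assume $A=\Lambda$ and $b=\beta$.

## 2. One Product Is Not Enough.

We remove a factor $\sqrt{i+1}$ from the upper bound in (1.1), and show that nothing more can be removed.

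**THEOREM 2.1.** *Let $A$ be normal, $1\le i\le d-1$, and let $S$ maximise $v(S)$ among sets of $i+1$ indices. Then*

$$\frac{\gamma(S)}{\sqrt{i+1}}\le\rho_i\le\sqrt{d-i}\;\gamma(S).$$

*Both constants are best possible, even for Hermitian positive-definite matrices. No other choice of $S$ permits a smaller upper constant.*

*Proof.* Let $\ell_j$, $j\in S$, be the Lagrange polynomials for the nodes $\lambda_j$, $j\in S$. Then $|\ell_j(0)|=\beta_j/g_j(S\setminus\{j\})$. For $p\in\mathcal P_i$,

$$1=\Big|\sum_{j\in S}\ell_j(0)p(\lambda_j)\Big|\le\frac1{\gamma(S)}\sum_{j\in S}\beta_j|p(\lambda_j)|\le\frac{\sqrt{i+1}}{\gamma(S)}\,\|p(A)b\|.$$

This is Ipsen's lower bound.

For the upper bound write $S=T\cup\{j\}$ with $\gamma(S)=g_j(T)$. For every $m\notin T$,

$$g_m(T)=\frac{v(T\cup\{m\})}{v(T)\prod_{l\in T}|\lambda_l|}\le g_j(T).$$

Hence $\rho_i\le\pi(T)\le\sqrt{d-i}\,\gamma(S)$.

To see that the upper constant is needed, take $T=\{1,\ldots,i\}$ with $\lambda_l=l$ and $\beta_l=t$ for $l\in T$. Place the other $d-i$ eigenvalues at distinct real points near $i+1$, and choose their weights so that $g_j(T)=1$. A set $S$ of $i+1$ indices either contains $T$, in which case $\gamma(S)\le1$, or contains two indices $j,m>i$. In the second case $g_j(S\setminus\{j\})$ is independent of $t$ and tends to zero as the cluster shrinks to $i+1$. Fix a cluster so tight that $\gamma(S)\le1$ for all $S$ and $t$.

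The optimal $p\in\mathcal P_i$ satisfies $t|p(\lambda_l)|\le\pi(T)=\sqrt{d-i}$ for $l\in T$. Together with $p(0)=1$ this gives $p\to p_T$ as $t\to\infty$. Therefore $\rho_i\to\sqrt{d-i}$.

For the lower constant use the systems of Lemma 7.3. After a column scaling, the matrix $(b\ \ Ab\ \ldots\ A^ib)$ converges to a matrix whose only non-zero minor of order $i+1$ is the leading one. The minors of the unscaled matrix have magnitude $v(S)$, so eventually $S=\{1,\ldots,i+1\}$. For this set (7.1) gives $\gamma(S)\to1$, while $\rho_i\to1/\sqrt{i+1}$. □

The factor $\sqrt{d-i}$ arises because $\gamma(S)$ sees only one member of a cluster. The quantity $\pi(T)$ accounts for all of them.

## 3. A Bound for One Iteration.

We bound the price of prescribing eigenvalues as roots of the residual polynomial. For $|T|\le i$ let

$$\rho_i(T)\equiv\min\{\|p(A)b\|:\ p\in\mathcal P_i,\ p(\lambda_l)=0\text{ for }l\in T\}.$$

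Thus $\rho_i(\emptyset)=\rho_i$, and $\rho_i(T)=\pi(T)$ when $|T|=i$. The selection below is Osinsky's deterministic pivoting rule [12], see also [3], applied to the Krylov least squares problem.

**THEOREM 3.1.** *Let $A$ be normal and $0\le m\le i\le d-1$. Starting from $T=\emptyset$, add $m$ times an index $j\notin T$ that minimises $\rho_i(T\cup\{j\})$. The resulting set satisfies*

$$\rho_i\le\rho_i(T)\le\sqrt{\frac{i+1}{i+1-m}}\;\rho_i.$$

*In particular, for $m=i$,*

$$\frac{\pi(T)}{\sqrt{i+1}}\le\rho_i\le\pi(T).$$

*Proof.* Assume $A=\Lambda$, $b=\beta$ and $|T|=k<i$. Let $r$ be the residual that attains $\rho_i(T)$. The residuals admissible for $\rho_i(T)$ form the affine space $r+\mathcal H$, where

$$\mathcal H\equiv\{q(\Lambda)\beta:\ \deg q\le i,\ q(0)=0,\ q(\lambda_l)=0\text{ for }l\in T\}$$

has dimension $i-k$ and is orthogonal to $r$. Let $P$ be the orthogonal projector onto $\mathcal H$.

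If $P_{jj}>0$ then $j\notin T$, and the shortest $h\in\mathcal H$ with $e_j^*(r+h)=0$ is $-(e_j^*r)Pe_j/P_{jj}$. Hence

$$\rho_i(T\cup\{j\})^2=\|r\|^2+\frac{|e_j^*r|^2}{P_{jj}}.$$

Since $\sum_jP_{jj}=i-k$, one of these indices has $|e_j^*r|^2/P_{jj}\le\|r\|^2/(i-k)$. The step therefore multiplies $\rho_i(T)^2$ by at most $(i-k+1)/(i-k)$. Multiply these factors for $k=0,\ldots,m-1$. □

Convergence models such as [2] spend some of the roots on eigenvalues and use the rest for the remaining spectrum. Theorem 3.1 gives a converse for normal matrices: half of the roots can always be spent on suitable eigenvalues at the cost of a factor $\sqrt2$.

It also follows that smaller relative separations cannot produce much larger residuals.

**COROLLARY 3.2.** *Consider two normal systems with the same weights $\beta_j$ and with eigenvalues $\lambda_j$ and $\tilde\lambda_j$. If $|1-\tilde\lambda_j/\tilde\lambda_l|\le L\,|1-\lambda_j/\lambda_l|$ for all $j$ and $l$, then*

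$$\tilde\rho_i\le\sqrt{i+1}\,L^i\rho_i,\qquad1\le i\le d-1.$$

*Proof.* With $T$ from Theorem 3.1, $\tilde\rho_i\le\tilde\pi(T)\le L^i\pi(T)\le\sqrt{i+1}\,L^i\rho_i$. □

## 4. One Ordering Serves All Iterations.

The sets in §3 depend on the target iteration. We now show that nested sets do equally well in the mean.

For an ordering $j_1,\ldots,j_d$ let $T_i\equiv\{j_1,\ldots,j_i\}$ and $s_i\equiv p_{T_i}(A)b$, so that $\pi_i=\|s_i\|$. These vectors are the residuals of Richardson's iteration,

$$s_0=b,\qquad s_i=s_{i-1}-\lambda_{j_i}^{-1}As_{i-1}.$$

**THEOREM 4.1.** *Let $A$ be normal. There is a probability distribution on the orderings of $\lambda_1,\ldots,\lambda_d$ such that, for all $1\le i\le d-1$,*

$$\mathbb E\,s_is_i^*=\rho_i^2\,\Pi_{i+1},\qquad\mathbb E\,s_i=r_i,\qquad\mathbb E\,\pi_i^2=(i+1)\rho_i^2,\tag{4.1}$$

*where $\Pi_{i+1}$ is the orthogonal projector onto $\mathcal K_{i+1}$. Consequently, for any $c_1,\ldots,c_{d-1}\ge0$ there is an ordering that satisfies (1.3).*

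*Proof.* Assume $A=\Lambda$ and $b=\beta$. The rows with indices in $T$, $|T|=i$, of the matrix $(\Lambda\beta\ \ldots\ \Lambda^i\beta)$ form a row-scaled Vandermonde matrix, whose determinant has magnitude

$$v(T)\prod_{l\in T}|\lambda_l|\ne0.$$

Orthonormalise $\Lambda\beta,\ldots,\Lambda^{d-1}\beta$, in this order, to get $q_1,\ldots,q_{d-1}$. Then $Q^{(i)}\equiv(q_1\ \ldots\ q_i)$ has range $A\mathcal K_i$, and every $Q^{(i)}_T$ with $|T|=i$ is non-singular.

Lemma 7.1 supplies a random chain $T_1\subset\cdots\subset T_{d-1}$ with $|T_i|=i$ and

$$\operatorname{Prob}(T_i=T)=|\det Q^{(i)}_T|^2.$$

Such a chain determines an ordering.

Fix $i$ and put $u\equiv r_i/\rho_i$. The minimal residual is orthogonal to $A\mathcal K_i$, so the columns of $W\equiv(Q^{(i)}\ \ u)$ are an orthonormal basis for $\mathcal K_{i+1}$. The vector $p_T(A)b/\rho_i$ lies in $u+\operatorname{range}(Q^{(i)})$, and its components with indices in $T$ vanish. It is therefore the vector $w(T)$ of Lemma 7.2. That lemma gives

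$$\mathbb E\,s_is_i^*=\rho_i^2\sum_{|T|=i}|\det Q^{(i)}_T|^2\,w(T)w(T)^*=\rho_i^2\,WW^*,$$

which is the first identity.

Taking traces gives the third identity. Since $s_i-r_i\in A\mathcal K_i$, we have $s_i^*r_i=\rho_i^2$, and multiplying the first identity by $r_i$ gives the second.

Finally, the random variable $\sum_ic_i\pi_i^2/\rho_i^2$ has mean $\sum_ic_i(i+1)$, so for some ordering it does not exceed this value. □

For a normal matrix, then, the entire sequence of GMRES residuals is the mean of one randomly ordered Richardson iteration. The ordering requires the eigenvalues and the weights $\beta_j$, so it describes convergence and is not proposed as a solver.

Particular weights $c_i$ give bounds for every iteration.

**COROLLARY 4.2.** *Let $A$ be normal.*

1. *For each $1\le k\le d-1$ there is an ordering with*
$$\frac{\pi_i}{\sqrt{k(i+1)}}\le\rho_i\le\pi_i,\qquad1\le i\le k.$$
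*For this ordering and every $t>0$, the bound $\pi_i\le t\sqrt{i+1}\,\rho_i$ fails for at most $k/t^2$ of these iterations.*

2. *There is an ordering with*
$$\frac{\pi_i}{1.6\,(i+1)\ln(i+1)}\le\rho_i\le\pi_i,\qquad1\le i\le d-1.$$
*For this ordering, every $k\le d-1$ and every $t>0$, the bound $\pi_i\le t\sqrt{i+1}\,\ln(i+1)\,\rho_i$ fails for at most $2.5\,(k+1)/t^2$ of the first $k$ iterations.*

*Proof.* For the first part take $c_i=1/(i+1)$ for $i\le k$ and $c_i=0$ otherwise. Then

$$\sum_{i=1}^k\frac{\pi_i^2}{(i+1)\rho_i^2}\le k.$$

Each term is at most $k$, and at most $k/t^2$ terms exceed $t^2$.

For the second part take $c_i=((i+1)\ln(i+1))^{-2}$. Then

$$\sum_{i=1}^{d-1}\frac{\pi_i^2}{(i+1)^2\ln^2(i+1)\,\rho_i^2}\le\sum_{m=2}^\infty\frac1{m\ln^2m}\le\frac1{2\ln^22}+\frac1{\ln2}<2.5<1.6^2.$$

This bounds each term. An exceptional iteration $i\le k$ contributes more than $t^2/(k+1)$ to the sum, which bounds their number. □

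Since $(i+1)(d-i)\ge d$, the factor $\sqrt{k(i+1)}$ is smaller than the factor $(i+1)\sqrt{d-i}$ in (1.1) even for $k=d-1$, although the sets are now nested.

Because the constants do not involve $d$, the result extends to continuous spectra.

**COROLLARY 4.3.** *Let $A$ be a bounded invertible normal operator on a complex Hilbert space, and suppose the spectral measure of $b$ has infinite support $\Omega$. Let $c_i\ge0$ and $C\equiv\sum_{i\ge1}c_i(i+1)<\infty$. There are $z_1,z_2,\ldots\in\Omega$ such that $\pi_i\equiv\|\prod_{l\le i}(I-A/z_l)b\|$ satisfies*

$$\sum_{i\ge1}c_i\,\pi_i^2/\rho_i^2\le C.$$

*Proof.* Let $\|b\|=1$, let $\mu$ be the spectral measure, and fix $N$. The array of moments $\int z^k\bar z^m\,d\mu$, $0\le k,m\le N$, lies in the convex hull of the compact set of arrays $(z^k\bar z^m)$, $z\in\Omega$. So a finitely supported measure on $\Omega$ has the same moments.

This measure defines a diagonal system with the same values $\|p(A)b\|$ for $\deg p\le N$. These values are positive for $p\ne0$, so the system has grade at least $N+1$. By Theorem 4.1 the set of sequences in $\Omega^{\mathbb N}$ with $\sum_{i\le N}c_i\pi_i^2/\rho_i^2\le C$ is not empty. These sets are closed and decrease with $N$. Since $\Omega^{\mathbb N}$ is compact, they have a common point. □

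## 5. The Constants Cannot Be Reduced.

We exhibit one family of positive-definite systems that is extremal for all iterations and all selections of eigenvalues at the same time.

**THEOREM 5.1.** *Fix $d\ge2$. For $t>1$ let $A=\operatorname{diag}(t,t^2,\ldots,t^d)$, and let $b$ have elements $\beta_j=t^{-j(j-1)/2}$. For all $0\le m\le i\le d-1$ and every set $T$ of $m$ indices,*

$$\lim_{t\to\infty}\frac{\rho_i(T)^2}{\rho_i^2}=\frac{i+1}{i+1-m}.$$

*Proof.* Since $\beta_j=\prod_{l<j}\lambda_l/\lambda_j$, Lemma 7.3 gives $\rho_i^2\to1/(i+1)$.

A polynomial admissible for $\rho_i(T)$ has the form $qp_T$ with $q\in\mathcal P_{i-m}$. Hence $\rho_i(T)$ is the minimal residual norm in iteration $i-m$ for the diagonal system with eigenvalues $\lambda_j$ and weights $g_j(T)$, $j\notin T$.

The separation $|1-\lambda_j/\lambda_l|$ tends to one for $l>j$, and equals $(1+o(1))\lambda_j/\lambda_l$ for $l<j$. Therefore

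$$g_j(T)=(1+o(1))\prod_{l<j,\ l\notin T}\frac{\lambda_l}{\lambda_j}.$$

The reduced system, of order $d-m$, again satisfies the hypotheses of Lemma 7.3. Thus $\rho_i(T)^2\to1/(i-m+1)$. □

So every constant in Theorem 3.1 is optimal. For $m=i$ we get $\pi_i^2/\rho_i^2\to i+1$ for all $i$ and all orderings. Together with Theorem 4.1 this solves the following extremal problem.

**COROLLARY 5.2.** *For every $d\ge2$ and all $c_1,\ldots,c_{d-1}\ge0$,*

$$\sup_{A,b}\ \min_{\text{orderings}}\ \sum_{i=1}^{d-1}c_i\,\frac{\pi_i^2}{\rho_i^2}=\sum_{i=1}^{d-1}c_i\,(i+1).$$

*Here $b$ has grade $d$, and $A$ ranges over the non-singular normal matrices or only over the Hermitian positive-definite ones.*

The limiting curve $\rho_i=1/\sqrt{i+1}$ of these systems is the one found in [7, Theorem 3.3] for a Jordan block whose off-diagonal elements and eigenvalue have the same magnitude.

The first example shows that one ordering cannot always achieve the constant $\sqrt{i+1}$ in each individual iteration.

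**EXAMPLE 1.** Let $A=\operatorname{diag}(1,2,3)$ and $b=(4\ \ 2\ \ 1)^T$. Then $\rho_1^2=132/41$ and $\rho_2^2=16/61$. Both

$$\pi(\{1\})^2=8\quad\text{and}\quad\pi(\{3\})^2=68/9$$

exceed $2\rho_1^2$, so the first iteration requires the eigenvalue 2 to come first. Both

$$\pi(\{1,2\})^2=1\quad\text{and}\quad\pi(\{2,3\})^2=16/9$$

exceed $3\rho_2^2$, so the second iteration requires it to come last.

We do not know whether there is an absolute constant $C$ such that every normal system has an ordering with $\pi_i\le C\sqrt{i+1}\,\rho_i$ for all $i$. Our results place the best uniform rate between $\sqrt i$ and $i\ln i$.

The obvious way to make the sets in (1.1) nested is to increase $v$ greedily, which gives the weighted Leja ordering. The next example shows that this ordering cannot replace the one in Theorem 4.1. A related comparison of products of Leja distances is made in [1].

**EXAMPLE 2.** Let $d=m+1$, number the eigenvalues from zero, and put

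$$\lambda_j=3\cdot2^m+(-2)^j,\qquad0\le j\le m.$$

The diagonal matrix with these eigenvalues is positive-definite and has condition number at most 2. Define the weights by

$$\beta_j\prod_{l<j}|\lambda_j-\lambda_l|=\delta_j\equiv\prod_{l<j}\Big(\frac83\,2^l\Big).$$

Since $|\lambda_j-\lambda_l|\ge3\cdot2^l$ for $j>l$,

$$\beta_j\prod_{l<k}|\lambda_j-\lambda_l|\le(8/9)^{j-k}\,\delta_k,\qquad j\ge k,$$

with equality for $j=k$. Hence the greedy ordering is $0,1,\ldots,m$. For this ordering

$$\frac{\pi_m}{\rho_m}\ge\frac{\pi(\{0,\ldots,m-1\})}{\pi(\{1,\ldots,m\})}=\frac{\lambda_m}{\lambda_0}\,\frac{(4/3)^m}{\prod_{l=1}^m(1-(-2)^{-l})}\ge\frac13\Big(\frac43\Big)^m.$$

In the last step $\lambda_m/\lambda_0\ge1/2$, and the product is at most $3/2$, as one sees by pairing each even $l$ with its successor.

## 6. Non-Normal Matrices.

We extend Theorem 4.1 to diagonalizable matrices and determine the best constant for a single iteration. Now

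$$\pi_i=\Big\|\sum_{j\notin T_i}\beta_j\prod_{l\in T_i}\frac{\lambda_l-\lambda_j}{\lambda_l}\;x_j\Big\|.$$

Let $\sigma_1\ge\cdots\ge\sigma_d$ be the singular values of $X$, let $\kappa\equiv\sigma_1/\sigma_d$, and define

$$\omega_i\equiv1+\frac{\sigma_1^2+\cdots+\sigma_i^2}{\sigma_d^2}\le1+i\kappa^2.$$

For a normal matrix $\omega_i=i+1$.

**THEOREM 6.1.** *Let $A$ be diagonalizable. For any $c_1,\ldots,c_{d-1}\ge0$ there is an ordering with*

$$\rho_i\le\pi_i\quad(1\le i\le d-1),\qquad\quad\sum_{i=1}^{d-1}c_i\,\frac{\pi_i^2}{\rho_i^2}\le\sum_{i=1}^{d-1}c_i\,\omega_i.$$

*Proof.* Use the random ordering of Theorem 4.1 for the diagonal system $(\Lambda,\beta)$. Denote the minimal residual norms of that system by $\hat\rho_i$ and its Richardson residuals by $\hat s_i$. Let the columns of $W$ be an orthonormal basis for $\operatorname{span}\{\beta,\ldots,\Lambda^i\beta\}$, and let $\tau_1\ge\cdots\ge\tau_{i+1}$ be the singular values of $XW$.

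The first identity in (4.1) gives

$$\mathbb E\,\pi_i^2=\mathbb E\,\|X\hat s_i\|^2=\hat\rho_i^2\,\|XW\|_F^2=\hat\rho_i^2\,(\tau_1^2+\cdots+\tau_{i+1}^2).$$

For $p\in\mathcal P_i$ the vector $p(\Lambda)\beta$ lies in $\operatorname{range}(W)$ and has norm at least $\hat\rho_i$. Hence $\rho_i\ge\tau_{i+1}\hat\rho_i$. By interlacing, $\tau_l\le\sigma_l$ and $\tau_{i+1}\ge\sigma_d$, so

$$\frac{\mathbb E\,\pi_i^2}{\rho_i^2}\le1+\frac{\tau_1^2+\cdots+\tau_i^2}{\tau_{i+1}^2}\le\omega_i.$$

Sum with the weights $c_i$ and choose an ordering that does not exceed the mean. □

The constant is attained, whatever the eigenvalues are. The computation below extends to non-orthogonal eigenvectors the one for $i=d-1$ in [9].

**THEOREM 6.2.** *Let $x_1,\ldots,x_{i+1}$ be unit eigenvectors of $A$ for distinct eigenvalues, with Gram matrix $G$. Let $\ell_j$ be the Lagrange polynomials for these eigenvalues, and let $b=\sum_j\ell_j(0)x_j$. Then every ordering has*

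$$\frac{\pi_i^2}{\rho_i^2}=e^*G^{-1}e.$$

*Moreover, given any $i+1$ distinct non-zero eigenvalues and any $\sigma_1\ge\cdots\ge\sigma_{i+1}>0$ with $\sum_l\sigma_l^2=i+1$, there is a system of order $i+1$ with these eigenvalues, and these singular values of $X$, for which the ratio equals $\omega_i$.*

*Proof.* We have $p(A)b=\sum_jy_jx_j$ with $y_j=\ell_j(0)p(\lambda_j)$. All $\ell_j(0)$ are non-zero. As $p$ ranges over $\mathcal P_i$, the vector $y$ therefore ranges over all solutions of $e^*y=1$, and

$$\rho_i^2=\min_{e^*y=1}y^*Gy=\frac1{e^*G^{-1}e}.$$

If $T$ omits only the index $j$, then $p_T$ corresponds to $y=e_j$. Hence $\pi(T)=1$, which proves the first statement.

Now let $G$ be a Hermitian circulant with eigenvalues $\sigma_l^2$, arranged so that $Ge=\sigma_{i+1}^2e$. Its diagonal elements equal one, so the columns of $G^{1/2}$ can serve as the unit eigenvectors. Absorbing the phases of $\ell_j(0)$ into these columns does not change the singular values. Finally

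$$e^*G^{-1}e=\frac{i+1}{\sigma_{i+1}^2}=\frac{\sigma_1^2+\cdots+\sigma_{i+1}^2}{\sigma_{i+1}^2}=\omega_i.\qquad\square$$

The condition $\sum_l\sigma_l^2=i+1$ is forced by the unit columns of $X$. Taking $\sigma_1=\cdots=\sigma_i=\kappa\sigma_{i+1}$ shows that $\sqrt{1+i\kappa^2}$ is the best factor in iteration $i$ for every $\kappa\ge1$.

As a consequence, the bound of §3 holds for no matrices other than the normal ones.

**COROLLARY 6.3.** *A non-singular matrix $A$ is normal if and only if, for every $b$ of grade two, some root $\lambda$ of the minimal polynomial of $b$ satisfies*

$$\|(I-A/\lambda)b\|\le\sqrt2\,\rho_1.$$

*If $A$ is not diagonalizable, the condition fails with any constant in place of $\sqrt2$.*

*Proof.* Normal matrices satisfy the condition by Theorem 3.1.

A diagonalizable matrix that is not normal has unit eigenvectors $x_1,x_2$ for distinct eigenvalues with $x_1^*x_2=-\alpha$, where $0<\alpha<1$. The right-hand side in Theorem 6.2 gives $\pi_1^2/\rho_1^2=2/(1-\alpha)>2$ for both orderings.

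If $A$ is not diagonalizable, there are orthonormal vectors $x,w$ with $Ax=\lambda x$ and $Aw=\lambda w+\eta x$, where $\eta\ne0$. For small $\epsilon>0$ the vector $b=x+\epsilon w$ has minimal polynomial $(z-\lambda)^2$, and

$$\|(I-A/\lambda)b\|=\frac{\epsilon|\eta|}{|\lambda|},\qquad\rho_1\le\Big\|b-\frac{Ab}{\lambda+\epsilon\eta}\Big\|=\frac{\epsilon^2|\eta|}{|\lambda+\epsilon\eta|}.$$

The quotient is unbounded as $\epsilon\to0$. □

## 7. Appendix.

The first lemma is the finite case of the coupling of Lyons [10, Theorem 6.2] and Strassen [17], in the form used in [16]. We include the exterior algebra proof for completeness.

**LEMMA 7.1.** *Let $q_1,\ldots,q_k\in\mathbb C^d$ be orthonormal and $Q^{(i)}\equiv(q_1\ \ldots\ q_i)$. There are random sets $T_1\subset\cdots\subset T_k$ with $|T_i|=i$ and*

$$\operatorname{Prob}(T_i=T)=\mu_i(T)\equiv|\det Q_T^{(i)}|^2.$$

*Proof.* In the standard orthonormal basis of $\bigwedge^i\mathbb C^d$, the unit vector $\xi\equiv q_1\wedge\cdots\wedge q_i$ has coordinates $\det Q^{(i)}_T$. So $\mu_i$ is a probability distribution.

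Let $i<k$, define $Ly\equiv y\wedge q_{i+1}$, and put $\zeta\equiv L\xi$. Complete the $q_j$ to an orthonormal basis. The map $L$ annihilates the wedge products of basis vectors that contain $q_{i+1}$, and sends the others to orthonormal vectors. Hence $\|L\|\le1$ and $L^*\zeta=\xi$.

For a family $\mathcal F$ of sets of size $i$, let $\mathcal F^+$ consist of the sets of size $i+1$ that contain a member of $\mathcal F$. Write $\xi_{\mathcal F}$ and $\zeta_{\mathcal F^+}$ for the corresponding coordinate projections. Since $L\xi_{\mathcal F}$ is supported on $\mathcal F^+$,

$$\|\xi_{\mathcal F}\|^2=\langle\xi_{\mathcal F},L^*\zeta\rangle=\langle L\xi_{\mathcal F},\zeta_{\mathcal F^+}\rangle\le\|\xi_{\mathcal F}\|\,\|\zeta_{\mathcal F^+}\|.$$

Thus $\mu_i(\mathcal F)\le\mu_{i+1}(\mathcal F^+)$ for every $\mathcal F$. By the max-flow min-cut theorem there is a distribution on pairs $T\subset S$ with marginals $\mu_i$ and $\mu_{i+1}$. Draw $T_1$ from $\mu_1$, and draw each $T_{i+1}$ from the conditional distribution of $S$ given $T=T_i$. □

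Next we compute the second moment of an interpolation residual. Its trace is the identity of Dereziński and Warmuth [4]. For Krylov matrices the trace is also a regrouping of the formula in [5].

**LEMMA 7.2.** *Let $W=(Q\ \ u)$ be a $d\times(i+1)$ matrix with orthonormal columns, where $Q_T$ is non-singular whenever $|T|=i$. Let $w(T)$ be the unique vector in $u+\operatorname{range}(Q)$ whose components with indices in $T$ vanish. Then*

$$\sum_{|T|=i}|\det Q_T|^2\,w(T)w(T)^*=WW^*.$$

*Proof.* Let $W^{[a]}$ be $W$ without column $a$, and define $y(T)\in\mathbb C^{i+1}$ by

$$y_a(T)\equiv(-1)^{i+1-a}\det W^{[a]}_T.$$

Each component of $W_T\,y(T)$ is the Laplace expansion of a determinant with a repeated row, so $W_T\,y(T)=0$. Also $y_{i+1}(T)=\det Q_T$. Therefore

$$Wy(T)=\det(Q_T)\,w(T).$$

The Cauchy–Binet formula gives

$$\sum_{|T|=i}y_a(T)\overline{y_c(T)}=(-1)^{a+c}\det\big((W^{[c]})^*W^{[a]}\big).$$

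For $a=c$ the matrix on the right is the identity, and for $a\ne c$ it has a zero column. Hence $\sum_Ty(T)y(T)^*=I$. Multiply by $W$ on the left and by $W^*$ on the right. □

The last lemma gives the minimal residual norms for widely graded eigenvalues. Its hypotheses hold, for instance, for $\lambda_j=t^j$ and $\beta_j=t^{-j(j-1)/2}$.

**LEMMA 7.3.** *Let $A=\Lambda$ and $b=\beta$ have fixed order $d$ and positive elements $\lambda_j$, $\beta_j$ that depend on $t$. Suppose that, as $t\to\infty$,*

$$\frac{\lambda_j}{\lambda_{j+1}}\to0\quad(j<d),\qquad\beta_j\prod_{l<j}\frac{\lambda_j}{\lambda_l}\to1\quad(j\le d).\tag{7.1}$$

*Then*

$$b\to e_1,\qquad\frac{A^kb}{\lambda_1\cdots\lambda_k}\to e_k+e_{k+1}\quad(1\le k\le d-1),$$

*and $\rho_i^2\to1/(i+1)$ for $0\le i\le d-1$.*

*Proof.* Let $0\le k\le d-1$. Up to a factor $1+o(1)$, component $j$ of $A^kb/(\lambda_1\cdots\lambda_k)$ equals

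$$\prod_{l=j+1}^{k}\frac{\lambda_j}{\lambda_l}\quad\text{if }j\le k,\qquad\quad\prod_{l=k+1}^{j-1}\frac{\lambda_l}{\lambda_j}\quad\text{if }j>k.$$

These products are empty for $j=k$ and $j=k+1$, and tend to zero otherwise. This proves the first two limits.

The limit vectors are linearly independent, so $\rho_i$ converges to the distance of $e_1$ from the span of $e_1+e_2,\ldots,e_i+e_{i+1}$. Within $\operatorname{span}\{e_1,\ldots,e_{i+1}\}$, the orthogonal complement of this span is generated by $\sum_{j=1}^{i+1}(-1)^je_j$. The distance is therefore $1/\sqrt{i+1}$. □

## REFERENCES

[1] V. Andrievskii and F. Nazarov, *A simple upper bound for Lebesgue function associated with Leja points on the real line*, J. Approx. Theory, 275 (2022).

[2] S. Campbell, I. Ipsen, C. Kelley, and C. Meyer, *GMRES and the minimal polynomial*, BIT, 36 (1996), pp. 664–75.

[3] A. Cortinovis and D. Kressner, *Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation*, arXiv:2412.13992, 2024.

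[4] M. Dereziński and M. Warmuth, *Unbiased estimates for linear regression via volume sampling*, in Advances in Neural Information Processing Systems 30, 2017.

[5] J. Duintjer Tebbens, G. Meurant, H. Sadok, and Z. Strakoš, *On investigating GMRES convergence using unitary matrices*, Linear Algebra Appl., 450 (2014), pp. 83–107.

[6] E. Epperly, *Adaptive randomized pivoting and volume sampling*, arXiv:2510.02513, 2025.

[7] I. Ipsen, *A different approach to bounding the minimal residual norm in Krylov methods*, technical report, Center for Research in Scientific Computation, North Carolina State University, 1998.

[8] ———, *Expressions and bounds for the GMRES residual*, BIT, 40 (2000), pp. 524–35.

[9] J. Liesen and P. Tichý, *The worst-case GMRES for normal matrices*, BIT, 44 (2004), pp. 79–98.

[10] R. Lyons, *Determinantal probability measures*, Publ. Math. Inst. Hautes Études Sci., 98 (2003), pp. 167–212.

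[11] G. Meurant and J. Duintjer Tebbens, *The role eigenvalues play in forming GMRES residual norms with non-normal matrices*, Numer. Algorithms, 68 (2015), pp. 143–65.

[12] A. Osinsky, *Close to optimal column approximations with a single SVD*, arXiv:2308.09068, 2023.

[13] C. Paige and M. Saunders, *Solution of sparse indefinite systems of linear equations*, SIAM J. Numer. Anal., 12 (1975), pp. 617–29.

[14] L. Reichel, *The application of Leja points to Richardson iteration and polynomial preconditioning*, Linear Algebra Appl., 154–156 (1991), pp. 389–414.

[15] Y. Saad and M. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856–69.

[16] R. Shah and J. Urschel, *Entry growth in Gaussian elimination*, arXiv:2608.19189, 2026.

[17] V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist., 36 (1965), pp. 423–39.

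[18] D. Titley-Peloquin, J. Pestana, and A. Wathen, *GMRES convergence bounds that depend on the right-hand-side vector*, IMA J. Numer. Anal., 34 (2014), pp. 462–79.
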